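# A SPLICING PROOF OF THE TOKEN-BOUNDARY WIDTH TRADEOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Token Boundaries and the Width of Shallow Transformers* shows that tokenizers with identical vocabulary and length statistics can separate constant one-layer width from width $\Omega(n/\log n)$, and that a second layer removes the obstacle. Its proof passes through a token-materialization cost, an exact formula for that cost, an imported network simulation, the communication complexity of disjointness, and random positional codes. We prove all five parts of its main theorem without these tools. For the lower bounds, we record a few attention subtotals over the odd positions and over the remaining ones. Among a suitable family of rejected inputs, two with equal records could be spliced into a positive input that the model also rejects. Counting records gives both certificates, $n-|S|$ and $|S|$, with the stated constant 3. For the two-layer bound, one causal head averages each block. This uses width four instead of $O(\log n)$ and works for every boundary placement. The transfer theorem and the chunk-cut formula are no longer needed, but we give short proofs of both.

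## 1 INTRODUCTION

Write $n$ blocks $a_ib_ic_i$ of bits in a row, and cut each block once, as $[a_ib_i][c_i]$ or as $[a_i][b_ic_i]$. Whichever cuts are chosen, $a_i$ lands at an odd position and $c_i$ at an even one. The cut decides which of them $b_i$ joins. To evaluate $\bigvee_i(a_i\wedge b_i)$, a model must therefore compare an odd position with an even position in every block of the second kind.

Anonymous (n.d.), called the *source paper* below, determines a price for these comparisons. Let $S$ be the set of blocks of the first kind. By its Theorem 3, a one-layer model with width $m$, $H$ heads, and $p$-bit arithmetic needs $3m(p+\log(2n+1))H\ge n-|S|$. The mirror task $\bigvee_i(b_i\wedge c_i)$ has certificate $|S|$. Aligned tokens or a second layer make either task easy.

We give a shorter proof of this theorem from the definition of attention. A head takes a maximum and then two sums, and each of these operations splits over odd and even positions. Inputs that agree on the subtotals can exchange their odd tokens without changing the output, and the lower bound follows by counting. The two-layer construction does not need to retrieve $a_i$ and $b_i$ separately, because their average determines their conjunction. Table 1 compares the two proofs.

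Table 1: **What each proof of Theorem 3 uses.**

| Claim | Source paper | This paper |
|---|---|---|
| Lower bounds | Materialization protocols, transfer theorem, chunk-cut formula, cited network simulation, cited disjointness bound | One splicing lemma and a count |
| Two-layer bound | Random sign codes, Hoeffding and union bounds, exact lookup lemma, two lookup heads, an OR layer | One block-averaging head, an OR layer |
| Aligned tasks and control | An OR layer | The same OR layer |

### 1.1 Contributions

1. **Certificates by splicing.** One argument covers both tasks and every $S$. It uses no protocol and no external theorem.
2. **Depth repair by averaging.** One head per layer and width four suffice under every tokenizer in the family. All weights are explicit.
3. **Short proofs of the supporting theorems.** Exchanging the subtotals proves the raw-to-token transfer. One diagonal argument proves the chunk-cut formula for fixed and adaptive ownership together.

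Theorems carry the same numbers as in the source paper. Appendices A.1–A.4 contain the entire proof of Theorem 3.

## 2 RELATED WORK

The tokenizer family, the tasks, and the statements of Theorems 1–3 are due to the source paper, apart from the small improvements noted below. We know of no other proof of its Theorem 3. We keep its uniform-attention OR layer, with a rescaled threshold.

Communication bounds for one attention layer appear in Sanford et al. (2023) and Peng et al. (2024). Closest to our lower bound is Theorem 4 of Bhattamishra et al. (2024), the simulation that the source paper imports. Its parties exchange a maximum logit and parts of the softmax numerator and denominator. Our record consists of those quantities. Splicing computations with equal records is the crossing-sequence method (Hennie, 1965), and our two input families are the textbook fooling sets for disjointness and equality (Kushilevitz & Nisan, 1997). We claim none of these ideas. The saving comes from applying the fooling set directly to the subtotals, after setting the aligned blocks to zero.

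Other short one-layer arguments work under different hypotheses. Sanford et al. (2024a) reduce from the one-way index problem, using a different notion of precision and a separate error analysis. In the present model each attention weight is rounded after normalization. One party's subtotal then depends on the other party's tokens, so their one-way message is not directly available. Kozachinskiy (2024) allows infinite precision, but invokes a VC-dimension theorem and must bound the size of the output network. Chakrabarti et al. (2026) obtain sharp precision thresholds for equality through communication reductions.

Softmax attention is known to perform positional lookup in constant dimension (Sanford et al., 2024b; Yang et al., 2026), so constant width at depth two is not surprising. Those constructions approximate hard attention and then correct the error. Ours needs neither lookup nor error estimates. Its score is the linear recency bias of Press et al. (2022), applied to block indices. Yang et al. (2025) observe that rounding confines such a bias to a finite window.

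## 3 FORMAL SETUP

### 3.1 Raw strings and tokenizers

A tokenizer is a deterministic lossless map $\tau:X\to V^N$ on a finite domain $X\subseteq\Sigma^L$. Position $N$ always holds the same public final token. A model $T$ *computes $F$ under $\tau$* if $T(\tau(x))=F(x)$ for all $x\in X$. Logarithms are binary.

### 3.2 Transformer model

The model is that of the source paper, a causal version of the one in Bhattamishra et al. (2024). Numbers lie on the grid

$$G=\Delta\mathbb Z\cap[-N^{12},N^{12}],\qquad \Delta=N^{-12},\qquad p=\lceil\log|G|\rceil=O(\log N).$$

Intermediate results are rounded down to the grid, written $\lfloor\cdot\rfloor_\Delta$. An embedding maps each token and position to a vector of dimension at most $m$, with one coordinate reserved for the constant 1. Parameters may depend on $N$ and on the tokenizer.

Queries, keys, and values are linear in a layer's input. At position $\ell$, a head has query-key scores $s_j\in G$ and values $v_j\in G^m$ for $j\le\ell$. It outputs the vector $U$ defined by

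$$M=\max_j s_j,\quad e_j=\lfloor \exp(s_j-M)\rfloor_\Delta,\quad Z=\sum_j e_j,\quad w_j=\lfloor e_j/Z\rfloor_\Delta,\quad U=\sum_j\lfloor w_jv_j\rfloor_\Delta. \tag{1}$$

A layer projects its $H$ head outputs and applies a position-wise ReLU network. The answer is read at position $N$. Our lower bounds allow residual connections and position-wise normalization. Our constructions use neither, and they use no bias terms. Appendix A.7 treats other orders of rounding.

### 3.3 Materialization cost

Only Theorems 1 and 2 use this subsection. A partition $P=(A,B)$ of the raw coordinates gives $x_A$ to Alice and $x_B$ to Bob. Write $\mathrm{CC}_P(F)$ for the least worst-case number of bits in a deterministic protocol after which a designated party knows $F(x)$.

Write $\mathrm{ECC}_\tau(P)$ for the corresponding cost when every token must become known to its owner, minimized over fixed assignments of positions to owners. If the transcript may determine the assignment, the cost is $\mathrm{AECC}_\tau(P)$. Thus $\mathrm{AECC}_\tau(P)\le\mathrm{ECC}_\tau(P)$.

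## 4 SPLICING AND LOWER-BOUND TRANSFER

Fix a one-layer model $T$, and split the positions into nonempty sets $I$ and $J$ with $N\in J$. Run (1) at position $N$ on a token sequence $t$. A subscript $I$ or $J$ restricts the corresponding maximum or sum to that set, leaving its terms unchanged. The *record* of $t$ lists, for every head,

$$(M_I,\ M_J,\ Z_I,\ Z_J,\ U_I).$$

**Lemma 1 (Splicing).** *A record consists of $(m+4)H$ elements of $G$. If $t$ and $t'$ have the same record, and $t^*$ agrees with $t$ on $I$ and with $t'$ on $J$, then $T(t^*)=T(t')$.*

The proof reads (1) from left to right (Appendix A.1). Nothing else in this section is needed for Theorem 3.

**Theorem 1 (Raw-to-token transfer).** *If a one-layer model computes $F$ under $\tau$, then every raw partition $P$ satisfies*

$$\mathrm{CC}_P(F)-\mathrm{ECC}_\tau(P)\ \le\ \mathrm{CC}_P(F)-\mathrm{AECC}_\tau(P)\ \le\ 3m(p+\log N)H.$$

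Once the parties hold their tokens, they announce the record in the order listed (Appendix A.5).

### 4.1 Boundary load for fixed chunks

**Theorem 2 (Chunk-cut formula).** *Let $X=\{0,1\}^L$, and let the data tokens of $\tau$ be the substrings on fixed intervals $C_1,C_2,\ldots$ that partition $[L]$. For every $P=(A,B)$,*

$$\mathrm{AECC}_\tau(P)=\mathrm{ECC}_\tau(P)=\sum_j\min\{|C_j\cap A|,\,|C_j\cap B|\}.$$

Pair Alice's coordinates with Bob's inside each chunk. Distinct ways of assigning a common bit to each pair force distinct transcripts (Appendix A.6).

## 5 CERTIFICATE ALLOCATION AND ENDPOINT TRADEOFF

### 5.1 Construction

Let $n\ge1$, $N=2n+1$, and $x=a_1b_1c_1\cdots a_nb_nc_n\in\{0,1\}^{3n}$. For $S\subseteq[n]$, the tokenizer $\tau_S$ writes block $i$ as $[a_ib_i][c_i]$ if $i\in S$ and as $[a_i][b_ic_i]$ otherwise. It then appends the final token. The endpoints are $\tau_{AB}=\tau_{[n]}$ and $\tau_{BC}=\tau_\varnothing$, and the tasks are

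$$F_n^{AB}=\bigvee_i(a_i\wedge b_i),\qquad F_n^{BC}=\bigvee_i(b_i\wedge c_i),\qquad F_n^A=\bigvee_i a_i.$$

**Theorem 3 (Certificate allocation and endpoint tradeoff).** *The following hold in the model of Section 3.2.*

1. *For each $S\subseteq[n]$, computing $F_n^{AB}$ under $\tau_S$ in one layer requires $3m(p+\log N)H\ge n-|S|$. Computing $F_n^{BC}$ requires $3m(p+\log N)H\ge|S|$.*
2. *Under $\tau_{AB}$, the task $F_n^{AB}$ has a one-layer, one-head model of width three. Under $\tau_{BC}$, one layer requires $3m(p+\log N)H\ge n$.*
3. *Under every $\tau_S$, including $\tau_{BC}$, the task $F_n^{AB}$ has a two-layer model of width four with one head per layer.*
4. *Parts 2 and 3 remain true with $AB$ and $BC$ exchanged.*
5. *Under either endpoint, $F_n^A$ has a one-layer, one-head model of width three.*

Part 3 implies the source paper's version, which allows two heads and width $O(\log n)$.

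### 5.2 Certificate allocation

Set to zero each block whose two relevant bits share a token. For $F_n^{AB}$ this leaves $n-|S|$ blocks, and for $F_n^{BC}$ it leaves $|S|$. In every remaining block, set exactly one of the two relevant bits to 1. All such inputs are negative. Given two distinct ones, the odd tokens of one and the even tokens of the other, in a suitable order, form a positive input. Lemma 1 therefore forces their records to differ. Appendix A.2 does the count.

### 5.3 Endpoint bounds and depth repair

Every upper bound marks some positions and then takes the OR of the marks (Appendix A.3). For the aligned tasks and the control, the embedding supplies the marks. For a general $\tau_S$, a first layer supplies them. A steep recency bias hides earlier blocks, and the causal mask hides later ones. Position $2i$ then averages its own block, and a ReLU turns the average into a positive multiple of $a_ib_i$ (Appendix A.4).

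## 6 SCOPE AND LIMITATIONS

As in the source paper, the bounds concern exact computation in fixed-point arithmetic. Lemma 1 uses the fact that grid values add exactly, so it does not cover order-dependent floating-point summation. The two-layer model uses positional coordinates and weights of size $O(n)$. These fit the grid but are larger than the entries of the source paper's sign codes. We do not determine minimum one-layer widths, and we do not revisit the source paper's conservation law, transducer and BPE results, or experiments.

## 7 CONCLUSION

The certificates $n-|S|$ and $|S|$ count the blocks whose relevant bits lie at positions of opposite parity. Each such block doubles the number of records that a correct one-layer model must have. With two layers, each block can be averaged in place, and width four is enough for every boundary placement.

## REPRODUCIBILITY STATEMENT

Appendix A proves every stated result from the definitions in Sections 3–5. No proof relies on a cited theorem or on a computer calculation.

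## AI USE STATEMENT

This paper was written by a language model (Claude). Its proofs have not been machine-checked.

## A COMPLETE PROOFS AND CONSTRUCTIONS

### A.1 Proof of Lemma 1

The maxima $M_I,M_J$ are scores, and $Z_I,Z_J$ are multiples of $\Delta$ in $[0,N]$. Each coordinate of $\lfloor w_jv_j\rfloor_\Delta$ lies between the grid points $\pm w_jN^{12}$, and $\sum_jw_j\le1$. Hence every subtotal lies in $G$, and all sums in (1) are exact.

Fix a head. The final query is the same for all inputs, so $s_j$ and $v_j$ depend only on $j$ and the token there. Thus $t^*$ takes $M_I$ from $t$ and $M_J$ from $t'$. Since the records agree, all three sequences have the same $M$.

Given this common $M$, the term $e_j$ depends only on $j$ and its token. Thus $t^*$ takes $Z_I$ from $t$ and $Z_J$ from $t'$, and all three sequences have the same $Z$.

Given $M$ and $Z$, the term $\lfloor w_jv_j\rfloor_\Delta$ depends only on $j$ and its token. Therefore

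$$U(t^*)=U_I(t)+U_J(t')=U_I(t')+U_J(t')=U(t').$$

With or without residual connections and normalization, the answer is a function of the head outputs and the fixed final embedding. So $T(t^*)=T(t')$. □

### A.2 Proof of Theorem 3: one-layer lower bounds

Let $T$ compute one of the two intersection tasks under $\tau_S$. Define a set $D$ of blocks and, for $R,R'\subseteq D$, an input $x(R,R')$ as follows.

- For $F_n^{AB}$, take $D=[n]\setminus S$, $\ a_i=\mathbf 1[i\in R]$, $\ b_i=\mathbf 1[i\in D\setminus R']$, and $c_i=0$.
- For $F_n^{BC}$, take $D=S$, $\ b_i=\mathbf 1[i\in R]$, $\ c_i=\mathbf 1[i\in D\setminus R']$, and $a_i=0$.

Let $I=\{1,3,\ldots,2n-1\}$ and $J=[N]\setminus I$. In both cases the tokens on $I$ depend only on $R$, and those on $J$ depend only on $R'$. The correct answer is 1 exactly when $R\not\subseteq R'$.

The $2^{|D|}$ inputs $x(R,R)$ have distinct records. Indeed, suppose $R\ne R'$ give the same record, and name them so that $R\not\subseteq R'$. By Lemma 1, $T$ gives the same answer on $x(R,R')$ and $x(R',R')$. The correct answers are 1 and 0, a contradiction.

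On these inputs each data position carries one of at most two tokens. For a given head, $M_I$ is therefore one of at most $2n$ scores, and $M_J$ is one of at most $2n+1$. The other $m+2$ entries lie in $G$. Hence

$$2^{|D|}\le\big(N^2\,2^{(m+2)p}\big)^H,\qquad\text{so}\qquad |D|\le\big((m+2)p+2\log N\big)H\le3m(p+\log N)H.$$

This proves part 1. The choices $S=\varnothing$ and $S=[n]$ give the lower bounds in parts 2 and 4. □

### A.3 Proof of Theorem 3: one-layer upper bounds

Let $f_j=\mathbf 1[j=N]$.

**Lemma 2 (OR layer).** *Suppose position $j$ holds $(z_j,f_j)$, where $z_j$ is a grid value in $\{0\}\cup[\frac13,1]$. One layer with one head and width two outputs 1 if some $z_j$ is nonzero, and 0 otherwise.*

**Proof.** Use zero scores and values $(Nz_j,Nf_j)$. At position $N$ every weight is exactly $1/N\in G$, so the head returns $(y,1)$ with $y=\sum_jz_j$. Output $\mathrm{ReLU}(3y)-\mathrm{ReLU}(3y-1)$, reading the constant 1 from the second coordinate. This is 0 if $y=0$ and 1 if $y\ge\frac13$. No step rounds, and no magnitude exceeds $3N$. □

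Embed position $j$ as $(z_j,f_j,1)$, where $z_j=1$ on the following tokens and $z_j=0$ on all others:

- `11`, for $F_n^{AB}$ under $\tau_{AB}$ and for $F_n^{BC}$ under $\tau_{BC}$;
- `10` and `11`, for $F_n^A$ under $\tau_{AB}$;
- the singleton `1`, for $F_n^A$ under $\tau_{BC}$.

Lemma 2 now gives part 5 and the one-layer models in parts 2 and 4. □

### A.4 Proof of Theorem 3: two-layer repair

Consider $F_n^{AB}$ under any $\tau_S$. Let $r_j$ count the ones among the $a$- and $b$-bits of token $j$, with $r_N=0$. Put $d_j=r_j-(j\bmod2)$. Then

$$d_{2i-1}\ \le\ d_{2i-1}+d_{2i}\ =\ a_i+b_i-1,\qquad d_N=-1. \tag{2}$$

Let $\beta_j=\lceil j/2\rceil$ be the block index, and embed position $j$ as $(d_j,f_j,\beta_j,1)$. At either endpoint $r_j$ depends on the token alone, so there the embedding is a token vector plus a position vector.

Set $\eta=12N$. The first layer has query $(\eta,-\eta\beta_\ell)$ at position $\ell$, keys $(\beta_j,1)$, and values $(d_j,f_j)$. These entries and the scores $\eta(\beta_j-\beta_\ell)$ are integers of magnitude at most $12N^2\le N^{12}$.

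The score is 0 in the current block and at most $-\eta$ in earlier blocks. Since $\exp(-12N)<N^{-12}=\Delta$, earlier blocks receive weight exactly zero. An odd position therefore attends only to itself. Position $2i$ gives weight $w=\lfloor\frac12\rfloor_\Delta\in[\frac13,\frac12]$ to each of $2i-1$ and $2i$. The values are integers, so the products are exact.

Apply ReLU to both output coordinates. The second coordinate at position $j$ is again $f_j$. By (2), the first is

$$z_{2i}=w\,a_ib_i,\qquad z_{2i-1}\in\{0,\,a_ib_i\},\qquad z_N=0.$$

Some $z_j$ is nonzero exactly when $F_n^{AB}(x)=1$, and Lemma 2 supplies the second layer. For $F_n^{BC}$, let $r_j$ count the ones among the $b$- and $c$-bits instead. This proves part 3 and the rest of part 4, completing Theorem 3. □

### A.5 Proof of Theorem 1

By symmetry, let Bob be the designated party. Run an optimal adaptive materialization protocol. Let $I$ be the positions other than $N$ that it assigns to Alice, and let $J=[N]\setminus I$. Both parties know $I$ and the final query. If $I$ is empty, Bob can evaluate the model himself.

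Otherwise, for each head, they exchange $M_I$ and $M_J$. Knowing $M$, they compute and exchange $Z_I$ and $Z_J$. Knowing $Z$, Alice computes and sends $U_I$. Bob adds $U_J$ and evaluates the rest of the model.

By Lemma 1 this costs $(m+4)pH$ further bits, which is at most $3mpH$ for $m\ge2$. If $m=1$, the embedding consists of the reserved constant, so $F$ is constant and $\mathrm{CC}_P(F)=0$. □

### A.6 Proof of Theorem 2

Let $k_j=\min\{|C_j\cap A|,|C_j\cap B|\}$ and $k=\sum_jk_j$. In each chunk, a party holding $k_j$ bits sends them to the other, who owns the token. Hence $\mathrm{AECC}_\tau(P)\le\mathrm{ECC}_\tau(P)\le k$.

For the converse, choose $k_j$ disjoint pairs of coordinates in $C_j$, each with one end in $A$ and one in $B$. For $y,y'\in\{0,1\}^k$, let $x(y,y')$ carry $y$ on the $A$-ends, $y'$ on the $B$-ends, and zero elsewhere.

Suppose an adaptive protocol has the same transcript on $x(y,y)$ and $x(y',y')$. By induction on the bits sent, it has that transcript on $x(y,y')$ too. On this input Alice behaves as on $x(y,y)$, and Bob behaves as on $x(y',y')$. Each chunk is output correctly by one of them, so each chunk of $x(y,y')$ equals the corresponding chunk of $x(y,y)$ or of $x(y',y')$. In either case the two ends of every pair in that chunk agree. Thus $y=y'$.

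The protocol therefore has at least $2^k$ transcripts, and its worst-case cost is at least $k$. □

### A.7 Other orders of rounding

Equation (1) forms the weights before applying them, as the source paper's constructions do. Theorem 3 does not depend on that choice.

Suppose a head instead accumulates $U=\sum_j\lfloor e_jv_j\rfloor_\Delta$ exactly and outputs $\lfloor U/Z\rfloor_\Delta$. The splicing argument is unchanged, and each coordinate of $U_I$ has at most $N2^p$ values. The count in Appendix A.2 becomes $(N2^p)^{(m+2)H}$, which still gives the constant 3.

Suppose it accumulates $U=\sum_jw_jv_j$ exactly and rounds once. The splicing argument is again unchanged. Each coordinate of $U_I$ is a multiple of $\Delta^2$ in $[-N^{12},N^{12}]$ and has at most $2^{2p}$ values, which gives the constant 4.

Under either convention, the constructions in Appendices A.3 and A.4 produce the same marks and the same answers.
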